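# Perturbation Maps Whose Contingent Derivatives beyond First Order Are Empty in All Nonzero Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Li computed the second-order contingent derivative of a single-valued perturbation map under Lipschitz, domination and derivability assumptions. We show that, with two or more objectives, these assumptions can hold while the derivative is empty at every parameter and in every nonzero parameter direction. The derivative of the profile map is then also empty in all such directions tangent to the graph of the perturbation map. Lipschitz examples exist for every prescribed rate $h\omega(h)=o(h)$ in place of $h^2$, and with three objectives they can be $C^1$. For two or more objectives and $0<\sigma<1$, examples of class $C^{1,\sigma}$ exist for the rate $h^\gamma$ exactly when $\gamma>1+\sigma$. With exactly two objectives, a $C^1$ example requires $\int_0^1\omega(h)^2\,dh/h<\infty$. With one objective, the profile map admits no Lipschitz example at the rate $h^2$.

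## 1. Introduction

We study the parametrized multiobjective problem

$$
\text{(PVOP)}\qquad \min\ f(d,x)\quad\text{s.t.}\quad d\in X(x)\subseteq\mathbb R^p, \tag{1.1}
$$

with parameter $x\in\mathbb R^n$ and objective values in $\mathbb R^m$. Values are ordered by a closed convex pointed cone $C$ with nonempty interior. For $A\subseteq\mathbb R^m$, let $\operatorname{Min}_CA$ be the set of $y\in A$ with $A\cap(y-C)=\{y\}$. The feasible set map, its profile map and the perturbation map are

$$
G(x)=f(X(x),x),\qquad G_+(x)=G(x)+C,\qquad W(x)=\operatorname{Min}_CG(x). \tag{1.2}
$$

Sensitivity analysis seeks derivatives of $W$ in terms of those of $G$. First-order formulas are due to Tanino [1] and Shi [2]. Wang and Li [3, Theorem 4.10] proved the second-order formula

$$
D^{(2)}W(x_0,y_0,u,v)(\xi)=\operatorname{Min}_CD^{(2)}G(x_0,y_0,u,v)(\xi),\qquad \xi\in\Omega, \tag{1.3}
$$

where $\Omega=\operatorname{dom}D^{(2)}G(x_0,y_0,u,v)$. Their assumptions are:

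(i) $G$ is locally Lipschitz at $x_0$;

(ii) the second-order contingent and adjacent derivatives of $G$ agree at $(x_0,y_0,u,v)$;

(iii) $G(x)\subseteq W(x)+C$ near $x_0$;

(iv) $W$ is single-valued near $x_0$;

(v) for $\xi\in\Omega$, the set $A=D^{(2)}G_+(x_0,y_0,u,v)(\xi)$ satisfies $A\subseteq\operatorname{Min}_CA+C$.

Later, Luc, Soleimani-damaneh and Zamani [4] obtained first-order semi-differentiability from uniform efficiency, and Tung [5] studied second-order proto-differentiability. Bao, Khanh and Tung [6] and Bao and Cao [7] derived second-order Dini formulas. These second-order results assume some second-order derivability of the data.

It is well known that a second-order tangent set can be empty at an individual point, as happens for the epigraph of $|x|^{3/2}$ at the origin (see [8, Section 3.2]). Penot's asymptotic cones [9] deal with this by letting the rate depend on the sequence. Kohn [10] constructed $C^1$ functions that agree with each $C^2$ function only on a null set. Scalar examples, however, always leave a dense set of points at which the epigraph has second-order tangents (Theorem 4.6). We know of no earlier example in which the derivative of the profile map is empty at all parameters.

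We ask whether (i)–(v) force (1.3) to describe a nonempty set somewhere with $u\neq0$, and, if not, whether a slower rate fixed in advance would do so. For $m\ge2$ both answers are negative, for every $n$ and every $C$. We also determine the sharp Hölder smoothness of the examples, and show that one, two and three objectives behave differently.

The construction borrows the sawtooth series of Takagi [11], the spirals of Nash [12], and a double sum of paraproduct type [13]. The obstruction for two objectives uses a square-sum estimate of Dorronsoro [14] and Jones [15], whose short one-dimensional proof we include.

Section 2 fixes notation. Section 3 characterizes emptiness of the derivatives and constructs maps with large remainders. Section 4 applies these maps to (PVOP) and proves the obstructions.

## 2. Preliminaries

Norms are Euclidean. The dual cone $C^*=\{\lambda\mid\langle\lambda,c\rangle\ge0\ \forall c\in C\}$ has nonempty interior. For a map $g$ with one-sided directional derivatives $g'(x;z)$, put

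$$
\mathcal Rg(x,z)=g(x+z)-g(x)-g'(x;z). \tag{2.1}
$$

We write $C^{1,\sigma}$ for the bounded maps with bounded, $\sigma$-Hölder derivative.

**Definition 2.1.** A *gauge* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0^+)=0$.

**Definition 2.2.** (PVOP) is a *least-element problem* if there is a locally Lipschitz map $w:\mathbb R^n\to\mathbb R^m$ with

$$
w(x)\in G(x)\subseteq w(x)+C,\qquad\forall x\in\mathbb R^n. \tag{2.2}
$$

In that case $W(x)=\{w(x)\}$ and $G_+(x)=w(x)+C$.

Every problem satisfying (i), (iii) and (iv) at all parameters is a least-element problem. Indeed, (2.2) holds, the function $\langle\lambda,w(x)\rangle=\min_{y\in G(x)}\langle\lambda,y\rangle$ is locally Lipschitz for each $\lambda\in C^*$, and $C^*$ spans $\mathbb R^m$.

## 3. Contingent Derivatives with a Gauge for Set-Valued Maps

**Definition 3.1.** Let $F:\mathbb R^n\to2^{\mathbb R^m}$, let $y\in F(x)$, and let $\omega$ be a gauge. We write $\eta\in D^\omega F(x,y,u,v)(\xi)$ if there are $h_k\to0^+$ and $(\xi_k,\eta_k)\to(\xi,\eta)$ such that

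$$
y+h_kv+h_k\omega(h_k)\eta_k\in F\bigl(x+h_ku+h_k\omega(h_k)\xi_k\bigr). \tag{3.1}
$$

The derivative is called *empty* if its graph is empty. For $\omega(h)=h$ it is the second-order contingent derivative $D^{(2)}F$ of [3, 16].

**Proposition 3.2.** *In a least-element problem, $D^\omega G_+(x,w(x),u,v)$ is empty if and only if*

$$
\lim_{h\to0^+}\frac{\operatorname{dist}\bigl(w(x+hu)-w(x)-hv,\,-C\bigr)}{h\omega(h)}=\infty. \tag{3.2}
$$

*Proof.* If (3.1) holds for $F=G_+$, the Lipschitz property of $w$ bounds the quotient in (3.2) along $h_k$.

Conversely, suppose that the quotient is bounded along some $h_k\to0^+$. Then

$$
w(x+h_ku)-w(x)-h_kv=-c_k+h_k\omega(h_k)\eta_k
$$

with $c_k\in C$ and $\eta_k$ bounded. A subsequence satisfies (3.1) with $\xi_k=0$. □

To achieve (3.2), we build a scalar function $a$ and a map $b$ for which $\mathcal Ra+2|\mathcal Rb|$ is large. The remainder of $b$ may vanish, but $\mathcal Ra$ will be positive when it does.

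**Definition 3.3.** A *wave* is a directionally differentiable, $1$-Lipschitz map $\varphi:\mathbb R\to\mathbb R^k$ with $|\varphi|\le1$ and

$$
-\langle\varphi(t),\mathcal R\varphi(t,s)\rangle\ge\tfrac12|\mathcal R\varphi(t,s)|,\qquad t\in\mathbb R,\ |s|\le\tfrac14. \tag{3.3}
$$

**Example 3.4.** (a) The circle $\varphi(t)=(\cos t,\sin t)$ is a wave. The left side of (3.3) equals $1-\cos s\ge s^2/4$, and $|\mathcal R\varphi|\le s^2/2$.

(b) Let $\varphi^0(t)=1-\operatorname{dist}(t,4\mathbb Z)$ be the sawtooth. For $0<\varepsilon\le1/4$, round its corners by setting

$$
\varphi^\varepsilon(c+r)=\varphi^0(c)\Bigl(1-\frac\varepsilon2-\frac{r^2}{2\varepsilon}\Bigr),\qquad c\in2\mathbb Z,\ |r|\le\varepsilon, \tag{3.4}
$$

and $\varphi^\varepsilon=\varphi^0$ elsewhere. Each $\varphi=\varphi^\varepsilon$ with $0\le\varepsilon\le1/4$ is a wave. Indeed, if $|s|\le1/4$ and $\mathcal R\varphi(t,s)\ne0$, then $|t-c|\le1/2$ for some $c\in2\mathbb Z$. The function $\varphi^0(c)\varphi$ is concave on $[c-1,c+1]$ and is at least $1/2$ at $t$, which gives (3.3).

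For $\varepsilon>0$ we also have

$$
|\mathcal R\varphi(t,s)|+|\varphi(t+s)-\varphi(t)|^2\ge s^2/16,\qquad |s|\le\tfrac14. \tag{3.5}
$$

If $|\varphi'(t)|\ge1/2$, this holds because the increment or the remainder has modulus at least $|s|/4$. If $|\varphi'(t)|<1/2$, then $\varphi'$ is monotone on $[t-\frac14,t+\frac14]$ and

$$
|\varphi'(t+r)-\varphi'(t)|\ge\min\{|r|/\varepsilon,1/2\}\ge2|r|,\qquad |r|\le\tfrac14.
$$

Hence $|\mathcal R\varphi(t,s)|\ge s^2$.

From now on, $\kappa=10^{-4}$. For $j\ge1$, take waves $\varphi_j:\mathbb R\to\mathbb R^k$, vectors $\zeta_j\in\mathbb R^n$ and numbers $\beta_j>0$ such that

$$
|\zeta_j|\le|\zeta_{j+1}|,\qquad\beta_{j+1}\le\kappa^2\beta_j,\qquad\sum_j\beta_j|\zeta_j|<\infty. \tag{3.6}
$$

Put $g_j(x)=\varphi_j(\langle\zeta_j,x\rangle)$ and

$$
b=\sum_j\beta_jg_j,\qquad a=\frac14\sum_j\kappa^j\beta_j|g_j|^2+\sum_{i<j}\kappa^i\beta_j\langle g_i,g_j\rangle. \tag{3.7}
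$$

The sup norms and the Lipschitz constants of the terms are summable. Thus $a$ and $b$ are bounded, Lipschitz and directionally differentiable term by term. They are $C^1$ if all the waves are.

For fixed $x,z\in\mathbb R^n$, write

$$
s_j=\langle\zeta_j,z\rangle,\qquad\Delta_j=g_j(x+z)-g_j(x),\qquad r_j=\beta_j\mathcal Rg_j(x,z),
$$

$$
M(x,z)=\mathcal Ra(x,z)+2|\mathcal Rb(x,z)|. \tag{3.8}
$$

Then $\mathcal Rb=\sum_jr_j$ and $|r_j|\le2\beta_j|s_j|$. Call the index $j$ *favorable* if $-\langle g_j(x),r_j\rangle\ge|r_j|/2$. By (3.3), this holds whenever $|s_j|\le1/4$.

**Proposition 3.5.** *If all indices $j<\ell$ are favorable, then*

$$
M(x,z)\ge\frac1{16}\sum_{j<\ell}\kappa^j|r_j|+\frac18\sum_j\kappa^j\beta_j|\Delta_j|^2+\kappa^\ell\Bigl(2\Bigl|\sum_{j\ge\ell}r_j\Bigr|-\sum_{j\ge\ell}|r_j|\Bigr). \tag{3.9}
$$

*Proof.* Let $\mu=\sum_j\kappa^jg_j(x)$ and $E=\mathcal Ra-\langle\mu,\mathcal Rb\rangle$. Since $|\mu|\le1$, we have $M\ge E+|\mathcal Rb|$. Apply to (3.7) the identity

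$$
\mathcal R\langle g_i,g_j\rangle=\langle g_i(x),\mathcal Rg_j\rangle+\langle g_j(x),\mathcal Rg_i\rangle+\langle\Delta_i,\Delta_j\rangle.
$$

The terms $\kappa^i\langle g_i(x),r_j\rangle$ with $i<j$ cancel in $E$, leaving

$$
E=\sum_j\kappa^j\Bigl(\frac{\beta_j}4|\Delta_j|^2+L_j\Bigr)+\sum_{i<j}\kappa^i\beta_j\langle\Delta_i,\Delta_j\rangle, \tag{3.10}
$$

where

$$
L_i=-\bigl\langle\tfrac12g_i(x)+\rho_i,\ r_i\bigr\rangle,\qquad\rho_i=\sum_{j>i}\Bigl(\kappa^{j-i}-\frac{\beta_j}{\beta_i}\Bigr)g_j(x).
$$

By (3.6), $|\rho_i|\le2\kappa$. So $L_i\ge-|r_i|$ for every $i$, and $L_i\ge|r_i|/8$ for favorable $i$.

Again by (3.6),

$$
\kappa^i\beta_j\le\kappa^{(j-i)/2}(\kappa^i\beta_i)^{1/2}(\kappa^j\beta_j)^{1/2},\qquad i<j.
$$

The last sum in (3.10) therefore has modulus at most

$$
\frac{\sqrt\kappa}{1-\sqrt\kappa}\sum_j\kappa^j\beta_j|\Delta_j|^2\le\frac18\sum_j\kappa^j\beta_j|\Delta_j|^2.
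$$

Finally,

$$
\frac1{16}\sum_{j<\ell}\kappa^j|r_j|+|\mathcal Rb|\ge\frac{\kappa^{\ell-1}}{16}\Bigl|\sum_{j\ge\ell}r_j\Bigr|\ge2\kappa^\ell\Bigl|\sum_{j\ge\ell}r_j\Bigr|.
$$

Combining these estimates gives (3.9). □

**Proposition 3.6.** *Let $J$ be the first index with $|s_J|>1/4$. Suppose that $|g_J'(x;z)|=|s_J|$ and that $\beta_{j+1}|s_{j+1}|\le2\kappa\beta_j|s_j|$ for $j\ge J$. Then*

$$
M(x,z)\ge\kappa^J\beta_J|s_J|/256. \tag{3.11}
$$

*Proof.* Put $T=\sum_{j>J}|r_j|$. Then $T\le5\kappa\beta_J|s_J|$, so $3T\le\beta_J|s_J|/256$. Inequality (3.9) with $\ell=J$ gives

$$
M\ge\kappa^J\bigl(\beta_J|\Delta_J|^2/8+|r_J|-3T\bigr).
$$

If $|\Delta_J|\ge|s_J|/2$, the first term in parentheses is at least $\beta_J|s_J|/128$. Otherwise $|r_J|\ge\beta_J|s_J|/2$. In both cases (3.11) follows. □

This estimate places no upper bound on the ratios of successive frequencies, so it can be used against any gauge.

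**Proposition 3.7.** *Let $\omega$ be a gauge and $k\in\{1,2\}$. There is a bounded, Lipschitz, directionally differentiable map $(a,b):\mathbb R^n\to\mathbb R\times\mathbb R^k$ such that, for each $u\ne0$,*

$$
\lim_{h\to0^+}\ \inf_{x}\frac{M(x,hu)}{h\omega(h)}=\infty. \tag{3.12}
$$

*For $k=2$, the map can be chosen $C^1$.*

*Proof.* Use the sawtooth $\varphi^0$ for every wave if $k=1$, and the circle if $k=2$. Choose $\nu_j\ge(j+1)^n$ with

$$
\nu_{j+1}\ge n\nu_j/\kappa,\qquad\omega\bigl((j+1)^n/\nu_j\bigr)\le\kappa^{3(j+1)}.
$$

Set $\zeta_j=\nu_j(1,j^{-1},\dots,j^{1-n})$ and $\beta_j=\kappa^j/\nu_j$. Then (3.6) holds.

Fix $u\neq0$, with first nonzero coordinate $u_i$. The numbers $t_j=|\langle\zeta_j,u\rangle|/\nu_j$ are asymptotic to $|u_i|j^{1-i}$. Hence $t_j\ge j^{-n}$ and $t_{j+1}\le2t_j$ for large $j$.

For $z=hu$, we have $|s_j|=\nu_jt_jh$ and $\beta_j|s_j|=\kappa^jt_jh$. The first index $J$ with $|s_J|>1/4$ exists, is independent of $x$, and tends to infinity as $h\to0^+$. Both waves have one-sided speed one at every point. Thus, for small $h$, Proposition 3.6 gives

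$$
M(x,hu)\ge\kappa^{2J}J^{-n}h/256.
$$

Since $|s_{J-1}|\le1/4$, we have $h\le J^n/\nu_{J-1}$, and so $\omega(h)\le\kappa^{3J}$. The quotient in (3.12) is therefore at least $\kappa^{-J}J^{-n}/256$, which tends to infinity. □

A bounded $C^1$ scalar wave cannot have speed one everywhere. To remove the corners when $k=1$, we round a long block of consecutive sawteeth on the same intervals, so that their slopes pass through zero together.

**Proposition 3.8.** *Let $0<\alpha<\theta<1$. There are a $C^{1,\alpha}$ map $(a,b):\mathbb R\to\mathbb R^2$ and constants $c_1,c_2>0$ such that*

$$
M(x,z)\ge c_1|z|^{1+\theta},\qquad x\in\mathbb R,\ |z|\le c_2. \tag{3.13}
$$

*Proof.* Choose a positive integer $Q$ and a large odd integer $N$ with

$$
N^{-\alpha}\le\kappa,\qquad\alpha+\frac1Q+\frac{\log(1/\kappa)}{\log N}\le\theta. \tag{3.14}
$$

Let $j^*=Q\lceil j/Q\rceil$ be the last index of the block containing $j$. Define

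$$
\zeta_j=N^j,\quad q_j=N^{-\alpha j-j^*/Q},\quad\beta_j=q_jN^{-j},\quad\varepsilon_j=\tfrac14N^{j-j^*},\quad\varphi_j=\varphi^{\varepsilon_j}.
$$

Then (3.6) holds, and

$$
q_{j+1}\le\kappa q_j,\qquad q_{j^*+1}\le\kappa q_j/N. \tag{3.15}
$$

We have $|g_j'|\le N^j$, and $g_j'$ has Lipschitz constant at most $4N^{2j+Q}$. The $C^{1,\alpha}$ norms of $g_j$ and of $g_ig_j$, for $i\le j$, are thus $O(N^{j(1+\alpha)})$. Since $\sum_jN^{-j^*/Q}<\infty$, both series in (3.7) converge in $C^{1,\alpha}$.

Fix $x$ and $0<|z|\le1/(4N)$. Let $J\ge2$ be the first index with $N^J|z|>1/4$. We claim that

$$
M(x,z)\ge\kappa^Jq_J|z|/N. \tag{3.16}
$$

If $\operatorname{dist}(N^Jx,2\mathbb Z)\ge\varepsilon_J$, this follows from Proposition 3.6.

Otherwise, write $N^Jx=c-t\varepsilon_J$ with $c\in2\mathbb Z$ and $|t|<1$. For $J\le j\le J^*$,

$$
N^jx=N^{j-J}c-t\varepsilon_j,
$$

and $N^{j-J}c\equiv c\pmod4$ because $N$ is odd. Changing the sign of every $g_j$ leaves $M$ unchanged. We may therefore assume that all these corners are maxima. By (3.4),

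$$
g_J(x)\ge\tfrac34,\qquad\Delta_J\le\tfrac12\varepsilon_Jt^2\le|t|/8,\qquad r_j=\beta_j\Delta_j-q_jtz\quad(J\le j\le J^*). \tag{3.17}
$$

Put $e_j=\beta_j\Delta_j$ for $J<j\le J^*$, and $e_j=r_j$ for $j>J^*$. For $j>J$, each $r_j-e_j$ is then a nonnegative multiple of $-tz$. From (3.15) and $N^{-J}<4|z|$,

$$
D:=\sum_{j>J}|e_j|\le2\sum_{j>J}\beta_j+2|z|\sum_{j>J^*}q_j\le20\kappa q_J|z|/N. \tag{3.18}
$$

We choose $\ell$ according to the sign of $r_J$.

- If $r_J\le0$, then $J$ is favorable. Take $\ell=J+1$.
- If $r_J>0$, then $ts_J<\Delta_J\le|t|/8$. Since $|s_J|>1/4$, this forces $tz\le0$. Take $\ell=J$.

In both cases, $(r_j)_{j\ge\ell}$ differs from a sequence of one sign by errors whose moduli sum to $D$. Hence

$$
\sum_{j\ge\ell}|r_j|\le\Bigl|\sum_{j\ge\ell}r_j\Bigr|+2D.
$$

Keep only the index $J-1$ in the first two sums of (3.9). Using (3.5) and $1/(4N)<|s_{J-1}|\le1/4$, we obtain

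$$
M\ge\frac{\kappa^{J-1}\beta_{J-1}s_{J-1}^2}{256}-2\kappa^JD\ge\Bigl(\frac1{1024\kappa^2}-40\kappa\Bigr)\frac{\kappa^Jq_J|z|}{N}.
$$

This proves (3.16).

Finally, (3.14) gives $\kappa^Jq_J\ge N^{-\theta J-1}$, and $N^{-J}\ge|z|/N$. Thus $M(x,z)\ge N^{-3}|z|^{1+\theta}$. □

## 4. Emptiness of the Derivatives of the Perturbation Maps

Consider a least-element problem. Call $(u,v)$ *tangent at $x$* if $v$ is a cluster point of $(w(x+hu)-w(x))/h$ as $h\to0^+$. When $w$ is directionally differentiable, this means $v=w'(x;u)$.

**Definition 4.1.** The problem is *$\omega$-singular* if $D^\omega G_+(x,w(x),u,v)$ is empty for every $x$ and every $(u,v)$ tangent at $x$ with $u\ne0$. It is *singular of order $\gamma>1$* if this holds for $\omega(h)=h^{\gamma-1}$.

**Remark 4.2.** Since $w$ is locally Lipschitz, $D^\omega W$ is empty in nontangent directions. Also, $W\subseteq G\subseteq G_+$. In an $\omega$-singular problem, $D^\omega W(x,w(x),u,v)$ is therefore empty for all $x$, all $u\ne0$ and all $v$.

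By Proposition 3.2, an $\omega$-singular problem is also $\omega_1$-singular whenever $\omega_1=O(\omega)$. In particular, singularity for $\omega(h)=1/\log(e/h)$ implies singularity of all orders $\gamma>1$ at once.

In the next two theorems we add to the objective an arbitrarily small term that does not depend on the decision. The optimal decisions do not change.

**Theorem 4.3.** *Let $m\ge2$, let $\omega$ be a gauge, and consider a least-element problem whose least-element map $w_0$ is $C^2$. There is a bounded, Lipschitz, directionally differentiable map $g:\mathbb R^n\to\mathbb R^m$ such that the problem with objective $f(d,x)+\tau g(x)$ is $\omega$-singular for every $\tau>0$. If $m\ge3$, then $g$ can be chosen $C^1$.*

*Proof.* By Remark 4.2, we may assume that $\omega(h)\ge h$. Let $k=1$ if $m=2$, and $k=2$ otherwise. Since $C^*$ has interior points, there are linearly independent $\lambda_0,\dots,\lambda_k$ with

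$$
\lambda_0+\sum_{l=1}^kt_l\lambda_l\in C^*,\qquad\forall t\in\mathbb R^k,\ |t|\le2.
$$

Choose a linear map $A:\mathbb R^{1+k}\to\mathbb R^m$ with $\langle\lambda_l,Ay\rangle=y_l$ for $0\le l\le k$.

Given $y=(y_0,y')$, take $|t|\le2$ with $\langle t,y'\rangle=2|y'|$. The corresponding $\lambda\in C^*$ satisfies $\langle\lambda,Ay+c\rangle\ge y_0+2|y'|$ for every $c\in C$. These vectors $\lambda$ are bounded, so there is $c_0>0$ with

$$
\operatorname{dist}(Ay,-C)\ge c_0(y_0+2|y'|),\qquad\forall y. \tag{4.1}
$$

Let $g=A(a,b)$, with $(a,b)$ from Proposition 3.7. The new least-element map is $w=w_0+\tau g$. For fixed $x$ and $u\ne0$,

$$
\operatorname{dist}\bigl(\mathcal Rw(x,hu),-C\bigr)\ge\tau c_0M(x,hu)-O(h^2). \tag{4.2}
$$

Now (3.12) and Proposition 3.2 give the conclusion. □

**Example 4.4** (assumptions (i)–(v) hold and $\Omega$ is empty). Let $K\subseteq C$ be a polytope containing $0$. Put $X(x)=K$ and $f(d,x)=d+g(x)$, with $g$ from Theorem 4.3 for $w_0=0$ and $\omega(h)=1/\log(e/h)$.

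Then $G(x)=g(x)+K$ and $W(x)=\{g(x)\}$, so (i), (iii) and (iv) hold at every parameter. In every tangent direction with $u\ne0$, the derivative $D^{(2)}G$ is empty. So is the adjacent derivative, which it contains. Hence (ii) and (v) hold there, with $\Omega=\emptyset$. If $K=\{0\}$, this is true for all $u\ne0$ and all $v$.

The second-order Dini derivatives of $W$ used in [7] are also empty for $u\neq0$, since they require (3.1) with $\xi_k=0$.

**Theorem 4.5.** *Let $m\ge2$, $0<\sigma<1$ and $\gamma>1+\sigma$. Consider a least-element problem whose least-element map is $C^2$. There is $g\in C^{1,\sigma}$ such that the problem with objective $f(d,x)+\tau g(x)$ is singular of order $\gamma$ for every $\tau>0$.*

*Proof.* Choose

$$
\sigma<\alpha_1<\theta_1<\dots<\alpha_n<\theta_n<\min\{1,\gamma-1\}.
$$

Let $(a_i,b_i)$ be given by Proposition 3.8 for $(\alpha_i,\theta_i)$, and put $(a,b)(x)=\sum_i(a_i,b_i)(x_i)$. This map is $C^{1,\sigma}$.

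Let $u_i$ be the first nonzero coordinate of $u$. In the direction $u$, the summands before the $i$th have zero remainder, and those after it have remainder $o(h^{1+\theta_i})$. By (3.13), $M(x,hu)\ge c(u)h^{1+\theta_i}$ for small $h$, with $c(u)>0$.

Take $g=A(a,b)$, with $A$ as in (4.1) for $k=1$. Since $1+\theta_i<\min\{2,\gamma\}$, the conclusion follows from (4.2) and Proposition 3.2. □

The next two theorems show that the numbers of objectives in Theorem 4.3 cannot be lowered.

**Theorem 4.6.** *Consider a least-element problem with $m=1$, and let $u\ne0$. For a dense set of parameters $x$, there is $v$ such that $(u,v)$ is tangent at $x$ and $D^{(2)}G_+(x,w(x),u,v)$ is nonempty.*

*Proof.* We may take $C=\mathbb R_+$. Fix $x_0$ and let $\psi(t)=w(x_0+tu)$ on an arbitrarily short open interval about $0$. It suffices to find one suitable parameter $x_0+tu$.

If $\psi$ is convex on a subinterval, take an interior point at which its monotone right derivative is differentiable. The right remainder there is $O(h^2)$, and Proposition 3.2 applies.

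Assume now that $\psi$ is convex on no subinterval. Let $S(c,d)$ be the slope of the chord over $[c,d]$. Call $[c,d]$ an *arch* if $\psi$ lies strictly above this chord on $(c,d)$.

If $S(c,d)>p$, then $[c,d]$ contains an arch of slope greater than $p$. Indeed, the convex envelope $\hat\psi$ of $\psi$ on $[c,d]$ has slope greater than $p$ on some interval $(d',d)$. Since $\psi$ is not convex there, this interval meets $\{\psi>\hat\psi\}$. The closure of any component of that set meeting $(d',d)$ is the required arch.

Start with an arch $[c_1,d_1]$ of slope $p_1$, and choose $p_0<p_1$. Given an arch $[c_k,d_k]$ of slope $p_k>p_{k-1}$, choose $d'\in(c_k,d_k)$ with $d'-c_k<1/k$ and

$$
p_{k-1}<S(t,d_k)<p_k,\qquad\forall t\in(c_k,d']. \tag{4.3}
$$

Since $S(c_k,d')>p_k$, we also have $S(c',d')>p_k$ for some $c'\in(c_k,d')$. So $[c',d']$ contains an arch $[c_{k+1},d_{k+1}]$ of slope $p_{k+1}>p_k$.

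The arches shrink to a point $t$ satisfying (4.3) for every $k$. Thus $d_k\to t^+$, and $S(t,d_k)$ increases to a limit $v$, which is finite because $\psi$ is Lipschitz. Hence $(u,v)$ is tangent at $x_0+tu$, and

$$
\psi(d_k)-\psi(t)-(d_k-t)v<0,\qquad\forall k.
$$

Proposition 3.2 completes the proof. □

**Theorem 4.7.** *Consider a least-element problem with $m=2$ and $w\in C^1$. Let $u\ne0$, and let the gauge $\omega$ satisfy*

$$
\int_0^1\omega(h)^2\,\frac{dh}h=\infty. \tag{4.4}
$$

*Then, for a dense set of parameters $x$, the derivative $D^\omega G_+$ at $(x,w(x))$ is nonempty in at least one of the directions $\pm(u,w'(x)u)$.*

*Proof.* Suppose that the conclusion fails throughout a neighborhood of $x_0$, and put $\psi(t)=w(x_0+tu)$. By Proposition 3.2, an interval about $0$ is covered by the closed sets

$$
B_l=\bigl\{t\mid\operatorname{dist}(\mathcal R\psi(t,h),-C)\ge|h|\omega(|h|)\ \text{ for }0<|h|\le1/l\bigr\},\qquad l\ge1.
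$$

By Baire's theorem, some $B_l$ contains a compact interval $I$ with $0<|I|\le1/l$.

For a dyadic subinterval $P$ of $I$, let $\psi_P$ be $\psi$ minus its affine interpolant at the endpoints of $P$. Put $\delta(P)=\max_P|\psi_P|/|P|$. Take an orthonormal basis $e_1,e_2$ of $\mathbb R^2$ with $e_1\in C$.

By the mean value theorem, the middle third of $P$ contains a point $t$ with $|\langle\psi_P'(t),e_2\rangle|\le6\delta(P)$. Choose $h=\pm|P|/3$ so that $h\langle\psi_P'(t),e_1\rangle\ge0$. Then

$$
\mathcal R\psi(t,h)=\psi_P(t+h)-\psi_P(t)-h\psi_P'(t)
$$

lies within $4\delta(P)|P|$ of the point $-h\langle\psi_P'(t),e_1\rangle e_1\in-C$. Since $t\in B_l$,

$$
\delta(P)\ge\omega(|P|/3)/12. \tag{4.5}
$$

Let $H_P$ equal $1$ and $-1$ on the two halves of $P$, and $0$ elsewhere. Expand $\psi'=\text{const}+\sum_Pd_PH_P$ in $L^2(I)$, so that $\sum_P|d_P|^2|P|<\infty$. On $P$, the map $\psi_P$ is the sum over dyadic $P'\subseteq P$ of $d_{P'}$ times a tent of height $|P'|/2$ supported on $P'$. Therefore

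$$
\delta(P)\le\sum_{i\ge0}2^{-i}\max\bigl\{|d_{P'}|\ \big|\ P'\subseteq P,\ |P'|=2^{-i}|P|\bigr\}.
$$

The Cauchy–Schwarz inequality, with $\sum_i2^{-i/2}<4$, gives

$$
\delta(P)^2|P|\le4\sum_{P'\subseteq P}\bigl(|P'|/|P|\bigr)^{1/2}|d_{P'}|^2|P'|.
$$

Summing over $P$, we get

$$
\sum_P\delta(P)^2|P|\le16\sum_P|d_P|^2|P|<\infty.
$$

By (4.5), $\sum_i\omega(2^{-i}|I|/3)^2<\infty$. Since $\omega$ is nondecreasing, this contradicts (4.4). □

We collect the results.

**Theorem 4.8.** *Fix $n\ge1$ and the cone $C\subseteq\mathbb R^m$. Among least-element problems, the following statements hold.*

(a) *There is an $\omega$-singular problem for every gauge $\omega$ if and only if $m\ge2$. For $m=1$, no problem is singular of order two.*

(b) *There is an $\omega$-singular problem with $w\in C^1$ for every gauge $\omega$ if and only if $m\ge3$.*

(c) *Let $m\ge2$, $0<\sigma<1$ and $\gamma>1$. There is a problem with $w\in C^{1,\sigma}$ that is singular of order $\gamma$ if and only if $\gamma>1+\sigma$.*

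*Proof.* The existence statements follow from Theorems 4.3 and 4.5, applied to $G\equiv\{0\}$.

Theorem 4.6 excludes $m=1$ in (a) and (b). Theorem 4.7, with $\omega(h)=(\log(e/h))^{-1/2}$, excludes $m=2$ in (b). For (c), every $w\in C^{1,\sigma}$ satisfies $\mathcal Rw(x,hu)=O(h^{1+\sigma})$, so (3.2) fails for $v=w'(x)u$ when $\gamma\le1+\sigma$. □

**Remark 4.9.** For $m=2$ and $w\in C^1$, Theorem 4.5 gives a singular problem for each power gauge, and Theorem 4.7 rules out all gauges satisfying (4.4). We have not determined the exact boundary between these two classes of gauges.
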